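# THE WORST-CASE COST OF SOLVING DYNAMIC PROGRAMS ON SUBSETS OF THE STATE SPACE

Claude

*Autonomous unpublished manuscript*

Consider the monotone contraction operator model of Denardo (1967) with $n$ states, modulus $c$ and a priori bounds $\pm1$. Successive approximations attain accuracy $\varepsilon$ with about $nJ$ single-state evaluations, where $J=(1-c)^{-1}\ln(1/\varepsilon)$. This paper shows that, in the worst case, working on subsets of the state space saves at most a factor of order $\log J$. The result covers all randomized adaptive schemes that learn about the model by evaluating it, or solving it exactly, on subsets containing at most a small fixed fraction of the states. Each step is charged only the size of its subset. We require that $\varepsilon\le1/20$, that $n$ exceed a fixed power of $J$, and that $(1-c)^{-1}$ exceed a fixed multiple of $\ln J$. The bound already holds for games with two known successors per state.

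**1. Introduction and summary.** Whitt (1979), building on Fox (1971), approximates Denardo's model by solving it on a subset of the states while a prescribed function stands in for the returns elsewhere. In his first closing remark he proposes combining this device with successive approximations. We ask how much work any such combination can save.

We allow a very large class of combinations. A scheme may choose its subsets adaptively and at random, and it may use any function, or any approximate model, outside the current subset. It is given the *exact* solution of the resulting problem for the price of one sweep through the subset. All other computation is free. The class includes Whitt's lower and upper approximations, block Gauss–Seidel methods, and the asynchronous iterations of Bertsekas (1982) with any rule for ordering the updates.

Put $H=(1-c)^{-1}$ and $J=H\ln(1/\varepsilon)$. Our main result, Theorem 2, provides absolute constants $K$ and $\kappa>0$ with the following property. Suppose $\varepsilon\le1/20$, $H\ge K\ln J$ and $n\ge J^K$, and consider models with at most $b\ge2$ successors per state. A scheme that uses subsets of at most $\kappa n$ states, and finds the optimal return function within $\varepsilon$ at all states, has worst-case cost at least

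$$\frac{\kappa\,nJ}{1+\log_bJ}.$$

Thus plain successive approximations are optimal within a factor $O(\log J)$ when $b=2$, and within a constant factor when $b\ge J^\delta$ for a fixed $\delta>0$. For $b=2$ the difficult models are zero-sum games with perfect information, and the same bound applies to finding an $\varepsilon$-optimal strategy.

Markov decision models behave differently. Theorem 3, a short consequence of a result of Dong et al. (2022), solves them at cost $O(nb\log(nH/\varepsilon))$. Take $b=2$, a fixed $\varepsilon\le1/20$ and $n=\lceil J^K\rceil$. As $H\to\infty$, the cost per state is then $O(\log H)$ for Markov decision models and at least of order $H/\log H$ for games.

The closest earlier lower bounds are those of Goyal and Grand-Clément (2023) and Lee and Ryu (2023). They count applications of the entire operator and assume a span condition on the iterates. The bounds for nonexpansive maps in [16] also count evaluations of the entire map, and Shihab (2026) counts rounds of communication. Such results do not bound the work done on subsets. For example, a chain of $n$ states needs many synchronous iterations, but it is solved by $n$ evaluations made in the right order.

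The obstacle to a lower bound is that a solution can always be verified with one evaluation per state. We therefore make the same states serve in many search problems. Each problem has a short certificate, and the fixed point assigns every state to at most one certificate. The search problem is a variant of the pointer function of Göös, Pitassi and Watson (2018), with the pointers concealed by the coset coding of Ozarow and Wyner (1984). Related ideas are the stored certificates of Aaronson, Ben-David and Kothari (2016) and Ambainis, Kokainis and Kothari (2016), and the cyclic systems with unique fixed points of Baumeler and Wolf (2016). What is added here is the superposition of many such problems in one sparse monotone contraction, and an analysis that permits exact solutions on large subsets.

Schemes are defined in §2, and the difficult models are constructed in §3. The lower bound is proved in §4. Markov decision models are treated in §5, and §6 discusses the limits of the results.

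**2. Monotone contraction operators and subset schemes.** Let $S$ be a set of $n$ states, and let $\|\cdot\|$ be the supremum norm on $\mathbb R^S$. A local income function $h$ determines the maximal operator $F$, with components $F_s(v)=\sup_a h(s,a,v)$. Let $\mathcal M(n,b,c)$ be the class of models with the following properties.

(B) $Fe\ge e$ and $Fg\le g$, where $e\equiv-1$ and $g\equiv1$.

(M) Each $F_s$ is nondecreasing.

(C) $|F_s(u)-F_s(v)|\le c\|u-v\|$ for all $s,u,v$, where $0<c<1$.

(S) Each $F_s$ depends on at most $b$ coordinates, called the successors of $s$.

The optimal return function $f$ is the unique fixed point of $F$, and $e\le f\le g$. Hence $\|F^k0-f\|\le c^k\le\varepsilon$ when $k\ge J$.

A *scheme* knows $S$, $c$ and the successors of every state. At step $k$ it chooses a nonempty subset $S_k$ and determines a point $v$ in one of two ways. In an *evaluation step* it names $v$. In a *solution step* it names functions $G_s$, $s\notin S_k$, satisfying (M) and (C), and $v$ is the unique solution of

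$$v(s)=F_s(v),\quad s\in S_k;\qquad v(s)=G_s(v),\quad s\notin S_k. \tag{2.1}$$

In either case the scheme receives $v$. For each $s\in S_k$ it also receives $F_s(v)$ and all one-sided directional derivatives of $F_s$ that exist at $v$. Whitt's lower and upper approximations are the solution steps with $G_s\equiv e(s)$ and $G_s\equiv g(s)$.

All choices may depend on earlier answers and on random numbers. The *cost* of a scheme is the supremum of $\sum_k|S_k|$ over all models and runs. The scheme is *$\varepsilon$-accurate* if, for every model in the class, its output $\hat f$ satisfies $\|\hat f-f\|\le\varepsilon$ with probability at least $2/3$. Successive approximations, performed one state at a time, give such a scheme with cost $n\lceil J\rceil$.

In §§3 and 4 we assume

$$b\ge2,\qquad 0<\varepsilon\le1/20,\qquad H\ge K\ln J,\qquad n\ge J^K, \tag{2.2}$$

where $K$ is a sufficiently large absolute constant. Since $\ln J>1$, both $H$ and $J$ are at least $K$.

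**3. A family of models.** Let $C_0\ge1$ be an absolute integer constant, specified after (3.8). Let $m$ be the least power of 2 with $m\ge J^2$, and put

$$r=m^2,\qquad W=m^{C_0+1},\qquad R=rW,\qquad \ell=\lfloor\log_2b\rfloor,$$

$$d=\left\lceil\frac{C_0\log_2m}{\ell}\right\rceil+1+\left\lceil\frac{2\log_2W}{\ell}\right\rceil,\qquad \gamma=c^d,\qquad \eta=\gamma^{-1}-1,\qquad T=\left\lfloor\frac{\ln(1/\varepsilon)}{16\eta}\right\rfloor.$$

Then $d=O(1+\log_bJ)$, so $d\le H/100$ by (2.2). It follows that $1/H\le\eta\le2d/H<1/8$ and

$$3\le J/(64d)\le T\le J. \tag{3.1}$$

Define amplitudes $A_t=\frac14(1-4\eta)^{t-1}$ for $1\le t\le T$, and $A_{T+1}=0$. Since $\gamma\ge1-\eta$,

$$\gamma A_t\ge A_{t+1},\qquad \gamma A_T\ge\tfrac14\exp(-8\eta T)\ge\tfrac14\sqrt\varepsilon>\varepsilon. \tag{3.2}$$

LEMMA 1. (a) *Let $N=m2^k$ for an integer $k\ge0$. There are $T$ partitions of $\{1,\dots,N\}$ into groups of size $m$ such that every $\beta\in\mathbb R^N$, with mean $\bar\beta$, satisfies*

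$$\sum_\Gamma\Big(\sum_{i\in\Gamma}\beta_i-m\bar\beta\Big)^2\le4m\sum_i\beta_i^2. \tag{3.3}$$

*The outer sum is over the groups of all $T$ partitions, counted separately.*

(b) *There is an $(m\log_2r)\times r$ matrix $\Lambda$ over $GF(2)$ such that every nontrivial combination of its rows has more than $r/4$ nonzero entries.*

PROOF. (a) Marcus, Spielman and Srivastava (2015, §5) show that every $(m,T)$-biregular bipartite graph has a 2-lift whose new eigenvalues have absolute value at most $\sqrt{m-1}+\sqrt{T-1}$. This is at most $2\sqrt m$. Apply their result $k$ times, starting with the complete bipartite graph on $m$ points and $T$ groups. The vertices above each original group partition the $N$ points. The incidence matrix has Euclidean norm at most $2\sqrt m$ on vectors of mean zero, which gives (3.3).

(b) Choose $\Lambda$ uniformly at random. By Hoeffding's inequality, the probability of failure is at most $r^m\exp(-r/8)<1$. ∎

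*The hidden data.* Call $1,\dots,N$ *columns*, and call the $t$th partition *stage $t$*. The value of $N$ is fixed below. Column $i$ has $r$ *row registers* $(i,1),\dots,(i,r)$ and $r$ *key registers*, one of which is denoted $p_i$. Each register has $W$ *sites*. Each site $\sigma$ has $T$ *cells*, which hold signs $x_{\sigma,1},\dots,x_{\sigma,T}\in\{-1,1\}$. Thus a column has $R$ row cells and $R$ key cells at each stage. Only the array $x$ will be unknown to the scheme.

For a row register $p$, let $X_{p,t}$ be the minimum of $x_{\sigma,t}$ over its sites. For a key register, let it be the product. Put $X_{p,T+1}=1$. Identify the multiplicative group of signs with $GF(2)$, and apply $\Lambda$ to the signs $X_{p,t}$ of the key registers of column $i$. Read the result as $m$ numbers in $\{1,\dots,r\}$, one for each column in the stage-$t$ group of $i$. This list is the *message* of $i$ at stage $t$.

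Suppose that a *winner* $i(\Gamma)\in\Gamma$ has been selected in every group, with no column winning twice. Suppose also that distinct numbers $z_{i,1},\dots,z_{i,T}\in\{1,\dots,r\}$ have been selected for each column $i$. Call $x$ *admissible* for these selections if the following hold for every group $\Gamma$, with $t$ its stage.

(i) All stage-$t$ row cells of $i(\Gamma)$ hold $+1$, and its message is $(z_{i,t})_{i\in\Gamma}$.

(ii) In every other column $i\in\Gamma$, exactly one stage-$t$ row cell holds $-1$. This cell, the *mark* of $i$, lies in register $(i,z_{i,t})$.

Stage $t$ *claims* all registers of its winners and all registers $(i,z_{i,t})$. Let $\tau(p)$ be the first stage that claims $p$, or $T+1$ if there is none. Define $\zeta^*=(y^*,\lambda^*)$ by

$$y_p^*=A_{\tau(p)}X_{p,\tau(p)},\qquad
\lambda_{p,t}^*=\begin{cases}\gamma A_t&\text{if stage }t\text{ claims }p,\\-\gamma A_t&\text{otherwise,}\end{cases} \tag{3.4}$$

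where $1\le t\le T$.

*An auxiliary map.* For every $x$, admissible or not, we define a map $\Theta$ on vectors $\zeta=(y,\lambda)$. The aim is to have $\gamma\Theta(\zeta^*)=\zeta^*$ when $x$ is admissible.

The $\lambda$-coordinates of $\Theta$ recompute the claims. Here max, min and change of sign play the roles of "or," "and" and "not." Put

$$o_{p,t}=\max\{-A_1,\lambda_{p,1},\dots,\lambda_{p,t-1}\},\qquad
\omega_{i,t}=\min\Big\{-o_{p_i,t},\ \min_j\max\{o_{(i,j),t},\,y_{(i,j)}\}\Big\}. \tag{3.5}$$

For columns $i',i$ in the same stage-$t$ group, take a Boolean formula in the key-register signs of $i'$ which asserts that the entry for $i$ in its message is $j$. This is a conjunction of parity conditions, so it can be given depth $O(\log m)$ with binary gates. Let $\mu_{i',i,j,t}$ be this formula evaluated, by max, min and change of sign, at the coordinates $y_p$ of those registers.

Let $[\,\cdot\,]_t$ denote projection onto $[-A_t,A_t]$. If $\Gamma$ is the stage-$t$ group of $i$, put

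$$\Theta_{p,t}=[\omega_{i,t}]_t\quad\text{for each key register }p\text{ of }i, \tag{3.6}$$

$$\Theta_{(i,j),t}=\Big[\max\Big\{\omega_{i,t},\ \max_{i'\in\Gamma}\min\{\omega_{i',t},\mu_{i',i,j,t}\}\Big\}\Big]_t. \tag{3.7}$$

The $y$-coordinates of $\Theta$ read the cells. For each register define

$$u_p^\pm=\max_{\substack{1\le t\le T+1\\X\in\{-1,1\}}}\Big((X\pm\tfrac12)A_t+\min\Big\{Xy_p-A_t,\ \lambda_{p,t}-\gamma A_t,\ \min_{t'<t}(-\lambda_{p,t'}-\gamma A_{t'})\Big\}\Big). \tag{3.8}$$

The middle entry is omitted when $t=T+1$, and the last entry when $t=1$. Formula (3.8) is modeled on the Lipschitz extension of McShane (1934).

Move all changes of sign to the inputs. Each of (3.6)–(3.8) is then a formula in $\pm\zeta$ and constants, built from binary max, binary min and addition of constants. Its depth is at most $C_0\log_2m$, where $C_0$ is an absolute constant valid for all $T\le m$. This specifies $C_0$.

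The difference $u_p^+-u_p^-$ selects the stage to be read. Let $\psi_t(u)=(\eta A_t-|u-A_t/2|)^+$ for $1\le t\le T$. These functions have disjoint closed supports in $(0,1)$, because $(1-4\eta)(\frac12+\eta)<\frac12-\eta$. Hence the functions

$$\chi_\sigma^\pm(u)=\pm\sum_{t=1}^Tx_{\sigma,t}\psi_t(u)-(|u|-1)^+$$

have Lipschitz constant 1. For each site $\sigma$ of $p$, put

$$\varphi_\sigma^\pm=\frac{u_p^++u_p^-}{2}+\chi_\sigma^\pm\Big(\frac{u_p^+-u_p^-}{2}\Big). \tag{3.9}$$

As a function of $(u_p^-,u_p^+)$, this is nondecreasing and commutes with the addition of a constant. It is therefore nonexpansive.

For a row register let $\Theta_p=\min_\sigma\varphi_\sigma^+$. For a key register, combine the $W$ pairs $(\varphi_\sigma^+,\varphi_\sigma^-)$ along a balanced binary tree. Two pairs $(Y^+,Y^-)$ and $(Z^+,Z^-)$ are combined into

$$\big(\max\{\min(Y^+,Z^+),\min(Y^-,Z^-)\},\ \max\{\min(Y^+,Z^-),\min(Y^-,Z^+)\}\big). \tag{3.10}$$

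Let $\Theta_p$ be the first component at the root.

LEMMA 2. *If $x$ is admissible, then $\gamma\Theta(\zeta^*)=\zeta^*$.*

PROOF. Evaluate everything at $\zeta^*$. Fix $t$, and call a number *true* if it is at least $A_t$ and *false* if it is at most $-A_t$. By (3.2), $o_{p,t}$ is true if $\tau(p)<t$ and false otherwise.

Suppose $i$ wins at stage $t$. Then $\tau(p_i)=t$. Each row register $p$ of $i$ either has $\tau(p)<t$ or has $y_p^*=A_t$. Thus $\omega_{i,t}$ is true.

Suppose $i$ does not win at stage $t$. If it won earlier, $-o_{p_i,t}$ is false. Otherwise $p=(i,z_{i,t})$ is first claimed at stage $t$, so both $o_{p,t}$ and $y_p^*=-A_t$ are false. In either case $\omega_{i,t}$ is false.

The key registers of a stage-$t$ winner $i'$ have $y_p^*=A_tX_{p,t}$. Hence $\mu_{i',i,j,t}$ is true for $j=z_{i,t}$ and false for other $j$. For a nonwinner $i'$, the minimum in (3.7) is false whatever the value of $\mu_{i',i,j,t}$. It follows that $\gamma\Theta_{p,t}=\lambda_{p,t}^*$ for every $p$.

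Now fix $p$, and write $\tau=\tau(p)$ and $X^*=X_{p,\tau}$. We show that

$$u_p^\pm=(X^*\pm\tfrac12)A_\tau. \tag{3.11}$$

The term $(\tau,X^*)$ in (3.8) has this value, since all entries of its minimum vanish. In the term $(\tau,-X^*)$ the minimum is $-2A_\tau$, so that term is no larger. In a term with $t\ne\tau$ the minimum is at most $-2\gamma A_{\min(t,\tau)}$. Such a term is no larger either, because for $t_1<t_2$ and any signs $X_1,X_2$,

$$|(X_1\pm\tfrac12)A_{t_1}-(X_2\pm\tfrac12)A_{t_2}|
\le A_{t_1}+A_{t_2}+\tfrac12(A_{t_1}-A_{t_2})\le2(1-\eta)A_{t_1}\le2\gamma A_{t_1}.$$

This proves (3.11).

If $\tau=T+1$, then all $\varphi_\sigma^\pm$ vanish and $\Theta_p=0=y_p^*$. Otherwise $\varphi_\sigma^\pm=X^*A_\tau\pm\eta A_\tau x_{\sigma,\tau}$. Operation (3.10) sends two pairs of this form to a pair of the same form, with the two signs multiplied. For both kinds of register we obtain $\Theta_p=(1+\eta)X^*A_\tau=y_p^*/\gamma$. ∎

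THEOREM 1. *Assume* (2.2). *There is an absolute constant $C_1$ such that, for a choice of $N$ with $n\le2C_1NR$, every $x$ determines a model $F^x\in\mathcal M(n,b,c)$ with the following properties.*

(a) *The successor sets do not depend on $x$.*

(b) *Each $F_s^x$ either does not depend on $x$ or depends only on the cells of one site, to which we say $s$ belongs. Near any given $v$, it depends on at most one cell, which is determined by $s$ and $v$.*

(c) *There are states $s(i,t)$ such that, for admissible $x$, $f(s(i,t))=\gamma A_t$ if $i$ wins at stage $t$, and $f(s(i,t))=-\gamma A_t$ otherwise.*

PROOF. Arrange the computation of $\Theta$ from the inputs $(\zeta,-\zeta)$ in layers, using identity nodes as padding. There are $C_0\log_2m$ layers for (3.6)–(3.8), one layer for (3.9), and $2\log_2W$ layers for the trees. Every node is a nondecreasing nonexpansive function of at most two nodes in the preceding layer.

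For each register, the first part has at most $2(T+2)m^{C_0}\le W$ nodes. Carrying the values $\Theta_{p,t}$ through the remaining layers takes at most $W$ more. The sites and trees take $O(W)$.

For each node $\phi$, add a mirror node which applies $u\mapsto-\phi(-u)$ to the mirrors of its arguments. The inputs $\zeta$ and $-\zeta$ are mirrors of each other. The enlarged circuit is still nondecreasing and nonexpansive, and it has outputs $(\Theta(\zeta),-\Theta(\zeta))$. It has at most $(C_1-1)NR$ nodes, for an absolute constant $C_1$. Choose the largest $N=m2^k$ with $C_1NR\le n$. One exists by (2.2), and $n\le2C_1NR$.

In each of the three parts, retain every $\ell$th layer and the last layer. Number the retained layers $1,\dots,d$, and identify the outputs in layer $d$ with the corresponding inputs. The retained nodes are the states. A state $s$ in layer $j$ computes a nondecreasing nonexpansive function $\phi_s$ of at most $2^\ell\le b$ states in the preceding retained layer. Put

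$$F_s^x(v)=\max\{-1,\ \min\{1,\ c^j\phi_s(c^{1-j}v)\}\}. \tag{3.12}$$

Add states with $F_s^x\equiv0$ to make the total $n$. Properties (B), (M), (C), (S) and (a) are immediate. Only the nodes (3.9) and their mirrors involve $x$, so (b) follows from the disjointness of the supports of the $\psi_t$.

For admissible $x$, give each state in layer $j$ the value of its node on input $(\zeta^*,-\zeta^*)$, multiplied by $c^j$. By Lemma 2, layer $d$ receives $(\zeta^*,-\zeta^*)$, as the identification requires. Since $A_1=1/4$, all node values lie in $[-1,1]$, so the projection in (3.12) has no effect. The assignment is therefore the fixed point $f$. Let $s(i,t)$ be the output state for $\lambda_{p_i,t}$. ∎

**4. The lower bound.** By (3.2) and Theorem 1(c), an estimate within $\varepsilon$ of $f$ identifies every winner. We now bound the cost of doing so.

Fix a deterministic scheme of finite cost which ends by naming a column in each group, and run it on $F^x$. Step $k$ *touches* a site if $S_k$ contains a state belonging to that site. It *exposes* the cells specified by Theorem 1(b) for the states $s\in S_k$ and the point $v$ of that step. Thus it touches at most $|S_k|$ sites and exposes at most $|S_k|$ cells. A *history* records an initial sequence of steps, their answers, and the exposed cells with their signs.

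LEMMA 3. *If $x$ produces a history, then $x'$ produces the same history if and only if it agrees with $x$ on the exposed cells.*

PROOF. Necessity is clear. For sufficiency, use induction on the steps. Both runs choose the same next step. Let $v$ be its point in the run on $x$. For $s\in S_k$, the functions $F_s^x$ and $F_s^{x'}$ agree near $v$. In a solution step, $v$ therefore solves (2.1) for $x'$ as well, and the solution is unique. Hence the answers and the exposed cells coincide. ∎

REMARK. The scheme does not choose the exposed cells. A solution step may locate cells that an ordinary search would find only at much greater cost. Lower bounds for decision trees are therefore not enough.

Choose an admissible $x$ at random as follows. Choose the winners uniformly among all selections with no repetition. Such selections exist by Hall's theorem, since a group has $m$ columns and a column lies in $T\le m$ groups. Independently for each $i$, choose the distinct numbers $z_{i,1},\dots,z_{i,T}$ uniformly. Then choose $x$ uniformly subject to (i) and (ii).

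Fix a group $\Gamma$ of stage $t$. The *cells of $\Gamma$* are the stage-$t$ cells of its columns. Let $\xi$ denote all the random data except $i(\Gamma)$, the numbers $(z_{i,t})_{i\in\Gamma}$ and the cells of $\Gamma$. Given $\xi$, the winner is uniform on the set $U$ of columns of $\Gamma$ that win in no other group.

Let $\nu$ be the number of cells of $\Gamma$ exposed in the whole run. Let $q_k$ be the number of sites in columns of $\Gamma$ touched at step $k$. Step $k$ *overloads* $\Gamma$ if

$$q_k>mR/400\qquad\text{or}\qquad q_1+\dots+q_k>m^2R. \tag{4.1}$$

LEMMA 4. *Let $\alpha=10^{-6}$. Suppose that, for a given $\xi$,*

$$|U|\ge(1-\alpha)m,\qquad E(\nu\mid\xi)\le\alpha mR,\qquad P(\Gamma\text{ is ever overloaded}\mid\xi)\le\alpha.$$

*Then, given $\xi$, the scheme misnames the winner of $\Gamma$ with probability at least $3/4$.*

PROOF. Condition on $\xi$ throughout. All cells mentioned are cells of $\Gamma$. For $i\in U$, let $P_i$ be the law of $x$ given $i(\Gamma)=i$, so that $P=|U|^{-1}\sum_{i\in U}P_i$.

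Let $P_0$ be the law in which every column of $\Gamma$ is treated as a nonwinner. Under $P_0$ the columns are independent and the key cells are uniform. The mark of each column is uniform on $(r-T+1)W\ge3R/4$ cells, namely those in row registers not selected for that column at another stage. These arrays are not admissible, but Theorem 1(b) and Lemma 3 apply to them.

For a history $\pi$, let $\nu_i$ be the number of exposed cells in column $i$. Call $i$ *intact* if no exposed row cell of $i$ holds $-1$ and $\nu_i\le R/4$. Call $i$ *spent* if some exposed row cell of $i$ holds $-1$ or $\nu_i\ge R/8$. Every unspent column is intact.

*Comparison of the laws.* We first show that

$$P_i(\pi)\ge P_0(\pi)\quad\text{if }i\in U\text{ is intact in }\pi. \tag{4.2}$$

One passes from $P_0$ to $P_i$ by changing the mark of $i$ to $+1$ and redrawing its key cells subject to the required message. The first change violates no condition imposed by $\pi$. By Lemma 1(b), every nontrivial combination of the message bits involves more than $R/4$ key cells. Hence any $R/4$ or fewer key cells are uniform given the message, and the second change does not affect the probability of $\pi$. With Lemma 3, this proves (4.2).

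*Stopping the run.* Stop at the first of the following times:

1. just after a step which brings the number of spent columns to at least $m/10$;
2. just before a step which would overload $\Gamma$;
3. when the scheme ends.

These define three types of stopped history, with type 1 taking precedence. Call a stopped history *good* if at least $3m/4$ columns are intact. Histories of types 2 and 3 are good. By (4.2), every good $\pi$ has $P(\pi)\ge(3/4-\alpha)P_0(\pi)\ge P_0(\pi)/2$. Therefore, with $\nu_i$ evaluated at the stopped history,

$$P_0(\text{type 2})\le2\alpha,\qquad \sum_{i\in\Gamma}E_0(\nu_i;\ \text{good})\le2\alpha mR. \tag{4.3}$$

*Histories that are not good.* Condition on a history at which the run has not stopped, and let the next step be step $k$. Fewer than $m/10$ columns are spent. Since $q_k\le mR/400$, at most $m/50$ columns have more than $R/8$ sites touched by this step. Every other column remains intact unless the site of its mark is touched. Thus, for fewer than $3m/4$ columns to remain intact, the step must touch the marks of at least $m/8$ unspent columns.

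By Lemma 3, under $P_0$ these marks are conditionally independent, and each is uniform on at least $R/2$ sites. The set of touched sites is determined by the history. The probabilities that the marks are touched therefore sum to at most $2q_k/R$. The probability that at least $m/8$ are touched is at most

$$\frac{(2q_k/R)^{m/8}}{(m/8)!}\le\Big(\frac{48q_k}{mR}\Big)^{m/8}\le\frac{48q_k}{mR}\,8^{1-m/8}.$$

The steps performed before stopping have $\sum_kq_k\le m^2R$. Since $m$ is large,

$$P_0(\text{not good})\le48m\,8^{1-m/8}\le\alpha. \tag{4.4}$$

*The cost of exposing a mark.* Let $\theta_i$ be the $P_0$-probability that the stopped history is good and exposes the mark of $i$. Fix everything except the position of this mark. Let $Z$ be the set of positions for which the event occurs, and let $\pi_z$ be the stopped history for position $z$.

If $z\ne z'$ belong to $Z$, then $\pi_z$ exposes $z'$ or $\pi_{z'}$ exposes $z$. Otherwise, by Lemma 3, the array with $-1$ at both positions would produce two different stopped histories. Since $\pi_z$ also exposes $z$,

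$$\sum_{z\in Z}\nu_i(\pi_z)\ge|Z|+\binom{|Z|}{2}\ge|Z|^2/2.$$

There are at least $R/2$ equally likely positions. Averaging and applying Jensen's inequality gives $E_0(\nu_i;\text{good})\ge R\theta_i^2/4$. By (4.3) and the Cauchy–Schwarz inequality, $\sum_i\theta_i\le m\sqrt{8\alpha}$. Also by (4.3), $\sum_iP_0(\nu_i\ge R/8,\text{ good})\le16\alpha m$. Markov's inequality now yields

$$P_0(\text{type 1, good})\le10(\sqrt{8\alpha}+16\alpha). \tag{4.5}$$

*Conclusion.* By (4.3)–(4.5), $P_0(\text{type 3})\ge0.97$. In a history $\pi$ of type 3, at least $0.9m-\alpha m-1\ge0.8m$ columns of $U$ are intact and differ from the column named. By (4.2), each such $i$ has $P(\pi,\ i(\Gamma)=i)\ge P_0(\pi)/m$. The probability of error is therefore at least $0.8\times0.97>3/4$. ∎

THEOREM 2. *There are absolute constants $K$ and $\kappa>0$ such that, under* (2.2), *every $\varepsilon$-accurate scheme for $\mathcal M(n,b,c)$ whose subsets satisfy $|S_k|\le\kappa n$ has cost at least*

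$$\frac{\kappa\,nJ}{1+\log_bJ}.$$

PROOF. Let the cost be $Q<\infty$. By fixing the random numbers, we obtain a deterministic scheme which names all winners correctly with probability at least $2/3$ for our random $x$. There are $TN/m$ groups. We bound the averages over the groups of the three quantities in Lemma 4.

First, each cell belongs to one group, and at most $Q$ cells are exposed. The average of $\nu/(mR)$ is thus at most $Q/(TNR)$.

Second, each winner lies in $T-1$ other groups. The average of $1-|U|/m$ is thus at most $T/m\le1/J$.

Third, consider step $k$, and let $\beta_i\in[0,1]$ be the fraction of the $2R$ sites of column $i$ that it touches. Then

$$\sum_i\beta_i^2\le\sum_i\beta_i\le\frac{|S_k|}{2R},\qquad \bar\beta\le\kappa C_1.$$

Take $\kappa\le1/(1600C_1)$. A group with $q_k>mR/400$ has $\sum_{i\in\Gamma}\beta_i-m\bar\beta>m/1600$. By (3.3), there are at most $2\cdot1600^2|S_k|/(mR)$ such groups. Moreover, the sum of the $q_k$ over all steps and groups is at most $TQ$. Hence at most $TQ/(m^2R)\le Q/(mR)$ groups ever satisfy the second condition in (4.1). The fraction of groups ever overloaded is therefore at most $C_2Q/(TNR)$, where $C_2=2\cdot1600^2+1$.

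Choose $\Gamma$ uniformly at random, and put

$$\Psi=\frac{E(\nu\mid\xi)}{mR}+1-\frac{|U|}{m}+P(\Gamma\text{ is ever overloaded}\mid\xi).$$

Since $n\le2C_1NR$, the three estimates give

$$E\Psi\le2C_1(C_2+1)\frac{Q}{nT}+\frac1J.$$

Suppose that $Q\le\kappa'nT$, where $\kappa'=\alpha/(40C_1(C_2+1))$. For $K\ge20/\alpha$ we then have $E\Psi\le\alpha/10$, so $\Psi\le\alpha$ with probability at least $0.9$. By Lemma 4, the winner of $\Gamma$ is misnamed with probability at least $0.9\times3/4>1/3$. This is a contradiction.

Consequently $Q>\kappa'nT\ge\kappa'nJ/(64d)$ by (3.1). Since $d=O(1+\log_bJ)$, the theorem follows for a sufficiently small $\kappa$. ∎

COROLLARY. *For $b=2$, Theorem 2 remains true when the models are restricted to discounted zero-sum games with perfect information, deterministic transitions, compact action sets, bounded rewards and optional termination. It also remains true if the scheme must produce, instead of $\hat f$, a pure stationary strategy for the maximizer which is $\varepsilon$-optimal from every state.*

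PROOF. For $b=2$ every layer is retained. A max or min node is a choice between two successors, an added constant is a reward, and a constant node is a terminal payment. The projection in (3.12) gives each player an option to stop. Finally, (3.9) can be written

$$\varphi_\sigma^\pm=\max_{|z|\le1}\Big(\chi_\sigma^\pm(z)+\min\{u_p^-+z,\ u_p^+-z\}\Big),$$

because $\chi_\sigma^\pm(u)=\max_{|z|\le1}(\chi_\sigma^\pm(z)-|u-z|)$. Thus one player names a side payment and the other chooses the successor. At a mirror node the roles are exchanged. Every $F^x$ is therefore a game of the stated kind, and the proof of Theorem 2 uses only these models.

For the second assertion, give each group $\Gamma$ of stage $t$ a balanced binary tree of maximizing states, with zero rewards and leaves $s(i,t)$, $i\in\Gamma$. Fewer than $TN$ states are needed, and they can be taken from the at least $NR$ added states in Theorem 1. The depth is $\log_2m\le d$, so the value at the root is at least $\gamma^2A_t$. A strategy that leads to a nonwinner guarantees at most $-\gamma^2A_t$. Since $2\gamma^2A_t\ge\gamma A_T>\varepsilon$, an $\varepsilon$-optimal strategy names every winner. ∎

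**5. Markov decision models.** In a Markov decision model each $F_s$ is a supremum of affine functions, and so is convex. We use the following result of Dong et al. (2022, Theorems 1.2 and 4.11). Let $\Phi$ be a sum of convex $L$-Lipschitz functions, and let $D$ be the total, over the summands, of the number of coordinates on which each depends. Suppose that a minimizer lies within Euclidean distance $R_0$ of a given point. Then $O(D\log(D/\delta))$ first-order queries to individual summands suffice to find $v$ with $\Phi(v)\le\min\Phi+\delta LR_0$.

THEOREM 3. *Let $0<\varepsilon\le1/2$. For the models in $\mathcal M(n,b,c)$ in which every $F_s$ is convex, there is an $\varepsilon$-accurate scheme which uses only single-state evaluation steps and has cost $O(nb\log(nH/\varepsilon))$.*

PROOF. Put $\rho(v)=\sum_s(F_s(v)-v(s))^+$ and $\Phi(v)=\sum_sv(s)+2nH\rho(v)$. Writing $\rho=\rho(v)$, we have by (C)

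$$F(v+H\rho)\le Fv+cH\rho\le v+H\rho.$$

Hence $f\le v+H\rho$ by (M) and iteration. It follows that

$$\Phi(v)-\Phi(f)=\sum_s\big(v(s)-f(s)+H\rho\big)+nH\rho\ge\|v-f\|.$$

The function $\Phi$ is a sum of $n$ convex $5nH$-Lipschitz functions of at most $b+1$ coordinates each. One evaluation step supplies the value and a subgradient of any summand. Apply the quoted result with $R_0=\sqrt n$ and $\delta=\varepsilon/(5Hn^{3/2})$. ∎

**6. Closing remarks.** (1) Some restriction on the subsets is necessary, since the choice $S_1=S$ solves the model at cost $n$. Some restriction on $n$ is necessary too. Chen, Li and Yannakakis (2024) attain accuracy $\varepsilon$ with $O(n^2\log(H/\varepsilon))$ evaluations of the entire operator. For fixed $\varepsilon$, large $H$ and $n\le H^{1/3}$, this is far fewer than $J/\log J$. We have not tried to optimize $K$ or $\kappa$.

(2) For bounded $b$, a factor of order $\log J$ separates Theorem 2 from the cost of successive approximations. It comes from the number $d$ of layers in Theorem 1. We do not know whether it can be removed.

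(3) Theorem 2 concerns worst-case accuracy at all states, and schemes that reach the model through the steps of §2. It does not preclude large savings for particular models or for a single initial state. Nor is it a superlinear bound in the length of an explicit description, since the array $x$ itself has on the order of $nT$ bits. Theorem 3 shows that the length of the description does not by itself explain the bound, for it holds however many actions there are.
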